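\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\F}{\mathcal F}
\newcommand{\Fo}{\mathcal F^\circ}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cubic Regularized Affine Scaling Is Reliable on Polytopes\\ and Stalls at Curved Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the feasible sets on which cubic regularized Newton with affine scaling (CRNAS) can be trusted to minimize a convex function. For compact feasible sets with the standard barriers of linear, second-order cone and semidefinite programming, CRNAS minimizes every smooth convex function from every interior starting point if and only if the set is a polytope. On a polytope the error after $k$ iterations is $O(k^{-2})$, for any self-concordant barrier and with no nondegeneracy assumption, and this rate is exact. On every other such set there is a strongly convex quadratic for which, whatever its parameters, CRNAS stalls from an open set of starting points. We also locate the failure: for regularization parameter $M$, it is confined to starting points within $O(M^{-2})$ of the boundary, and this order is sharp. Finally, we show that the first-order version of CRNAS does not have this defect. It converges at the rate $O(\log k/k)$ on every compact convex set, for every self-concordant barrier and every interior starting point.
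\end{abstract}

\section{Introduction}

Interior-point methods usually employ a barrier function twice. Its Hessian measures the length of a step, and a multiple of the barrier is added to the objective to keep the iterates away from the boundary. Affine scaling methods keep only the first use. They work with the true objective and have no barrier weight to tune.

Wu, Wang, Garner, Leder and Zhang \cite{wu} combined affine scaling with the cubic regularization of Nesterov and Polyak \cite{np}. Their method, CRNAS, is designed for general conic constraints and reaches an approximate second-order stationary point in $O(\epsilon^{-3/2})$ iterations. They also give a first-order version, FOAS, for use when Hessians are too expensive. Stationarity is measured in the local norm of the barrier, which degenerates at the boundary, so this guarantee does not say whether either method minimizes even a convex function. Moreover, although the theory in \cite{wu} covers all cones, every experiment there has a polyhedral feasible set.

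This suggests a question: \emph{on which feasible sets does CRNAS actually solve convex problems?} For the standard barriers, we prove that the answer is exactly the polytopes. On curved sets the obstacle is the cubic term itself. A straight step along a curved boundary uses up some of the distance to that boundary, and cubic regularization permits steps that use it up within a finite length of travel. Quadratic regularization does not, so FOAS is reliable where CRNAS is not.

Section~\ref{sec:method} describes the two methods, discusses earlier work and states our results; Section~\ref{sec:disk} illustrates them on the unit disk; Section~\ref{sec:conclusion} gives practical consequences and open questions; the appendices contain the proofs.

\section{Methodology}\label{sec:method}

\subsection{Optimization Framework}

The model in \cite{wu} minimizes $L(\theta)$ subject to $A\theta=b$ and $\theta\in\mathcal K$, where $\mathcal K$ is a convex cone with a logarithmically homogeneous self-concordant barrier. We assume that the feasible set is compact and meets the interior of $\mathcal K$. In orthonormal coordinates on $\{A\theta=b\}$, the problem becomes
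\[
L^*=\min_{\theta\in\F}L(\theta),
\]
where $\F\subset\mathbb R^n$ is compact and convex with nonempty interior $\Fo$. A point $\bar\theta\in\F$ is a \emph{KKT point} if $\ip{\nabla L(\bar\theta)}{u-\bar\theta}\ge0$ for all $u\in\F$. The Euclidean norm is $\|\cdot\|$.

\subsection{Self-concordant Barriers and Stationarity}

Throughout, $B$ is a $\nu$-self-concordant barrier for $\F$, with $\nu\ge1$. That is, $B$ is convex and $C^3$ on $\Fo$, tends to infinity at $\partial\F$, and satisfies $|\nabla^3B(\theta)[h,h,h]|\le2\|h\|_\theta^3$ and $\|\nabla B(\theta)\|_\theta^*\le\sqrt\nu$, where
\[
H(\theta)=\nabla^2B(\theta),\qquad \|h\|_\theta=(h^\top H(\theta)h)^{1/2},\qquad \|g\|_\theta^*=(g^\top H(\theta)^{-1}g)^{1/2}.
\]
The restriction of the barrier of $\mathcal K$ is of this kind.

In \cite{wu}, a point $\theta$ is an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) if
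\begin{equation}\label{eq:sosp}
|\ip{\nabla L(\theta)}{d}|\le\epsilon\|d\|_\theta\quad\text{and}\quad d^\top\nabla^2L(\theta)d\ge-\sqrt\epsilon\,\|d\|_\theta^2\qquad\text{for all }d\in\mathbb R^n.
\end{equation}
This notion comes from He and Lu \cite{helu}, whose definition also requires dual feasibility. They obtain it by adding a multiple of $B$ to the objective, and Dvurechensky and Staudigl \cite{ds} obtain approximate KKT points in the same way. Our question is thus whether the iteration supplies dual feasibility by itself.

\subsection{Affine Scaling Methods}

Fix $\alpha\in(0,1)$, a regularization parameter $M$, and $\theta^0\in\Fo$. Both methods set $\theta^{k+1}=\theta^k+s^k$, where
\begin{align*}
\text{CRNAS:}\quad s^k&\in\argmin_{\|s\|_{\theta^k}\le1-\alpha}\ \ip{\nabla L(\theta^k)}{s}+\tfrac12s^\top\nabla^2L(\theta^k)s+\tfrac M6\|s\|_{\theta^k}^3,\\
\text{FOAS:}\quad s^k&\in\argmin_{\|s\|_{\theta^k}\le1-\alpha}\ \ip{\nabla L(\theta^k)}{s}+\tfrac M2\|s\|_{\theta^k}^2.
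\end{align*}
We study the infinite sequences; a run with a stopping test is an initial segment of one. For $M=0$, CRNAS is the classical second-order affine scaling method, which is Dikin's method \cite{dikin} when $L$ is linear.

On polyhedra the traditional difficulty is degeneracy. It was overcome for linear programs in \cite{tsuchiya,tl} and for convex quadratic programs in \cite{mt}. For general convex objectives, Monteiro and Wang \cite{mw} analyze the second-order method under primal nondegeneracy, and Sun \cite{sun} obtains approximate optimality with a radius that depends on the target accuracy. Bomze et al.\ \cite{bmss} treat first-order methods with bounded step sizes and give rates for quadratic objectives. The effective step sizes of CRNAS, in contrast, tend to infinity.

On curved sets the closest work is that of Muramatsu \cite{mur}, who found a semidefinite program on which unregularized affine scaling converges to a non-optimal point; see \cite{mv} for primal-dual methods. That example does not decide the case of CRNAS, whose steps shrink to zero in the local norm. In fact the limiting continuous flow can only converge to a KKT point \cite{dt}. Qian, Liao and Sun \cite{qls} restore asymptotic convergence for convex semidefinite programs with a special step-size rule, and Renegar and Sondjaja \cite{rs} obtain a polynomial method by replacing the ellipsoid with a cone. For mirror descent with a logarithmic barrier, which solves a nonlinear subproblem at each step, De Marchi, Malitsky and Taylor \cite{dmt} prove a tight $O(\log k/k)$ rate. Our positive results use the potential $\ip{\nabla B(\theta)}{\theta-u}$ that appears in their analysis. The new task is to control the error made by an explicit step.

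\subsection{Overview of the Convergence Analysis}

For CRNAS we use an affine-invariant form of Lipschitz continuity of the Hessian.

\begin{assumption}\label{as:2}
$L$ is $C^2$ near $\F$, and there is $\beta\ge0$ such that
\[
|\ip{\nabla L(\theta+s)-\nabla L(\theta)-\nabla^2L(\theta)s}{h}|\le\tfrac\beta2\|s\|_\theta^2
\]
whenever $\theta\in\Fo$, $\|s\|_\theta<1$ and $h\in\F-\F$.
\end{assumption}

Since $\|s\|\le\diam(\F)\|s\|_\theta$, this holds whenever $\nabla^2L$ is Lipschitz on $\F$. For quadratic $L$ it holds with $\beta=0$, as does the assumption of \cite{wu}. We write $\Delta_k=L(\theta^k)-L^*$.

\begin{theorem}\label{thm:poly}
Let $\F$ be any polytope and $B$ any $\nu$-self-concordant barrier for it. Under Assumption~\ref{as:2}, run CRNAS from any $\theta^0\in\Fo$ with any positive $M\ge2\beta$.
\begin{enumerate}
\item[(a)] If $L$ is convex, then $\limsup_k k^2\Delta_k\le CM\nu^3$ for an absolute constant $C$. If $L$ is linear and nonconstant, then also $\liminf_k k^2\Delta_k\ge2M$.
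\item[(b)] If $L$ is real analytic near $\F$, possibly non-convex, and $\theta^k\to\bar\theta$, then $\bar\theta$ is a KKT point and $h^\top\nabla^2L(\bar\theta)h\ge0$ whenever $\bar\theta\pm h\in\F$.
\end{enumerate}
\end{theorem}

Call $\bar\theta\in\partial\F$ \emph{regular} if, in a neighborhood of $\bar\theta$, we have $\Fo=\{q>0\}$ and $B=-m\log q$, where $m>0$, $q$ is $C^3$ and $\nabla q(\bar\theta)\neq0$. Smooth additive terms of $B$ can be absorbed into $q$. A regular point is \emph{curved} if the quadratic form $\nabla^2q(\bar\theta)$ is nonzero on the tangent space $\nabla q(\bar\theta)^\perp$. A curved point is \emph{strictly curved} if this form is negative definite there.

\begin{theorem}\label{thm:trap}
Let $\bar\theta$ be a curved point and fix $\alpha$. Consider runs of CRNAS with any $M\ge0$ and any $\theta^0\in\Fo$ satisfying
\begin{equation}\label{eq:layer}
\|\theta^0-\bar\theta\|<c,\qquad M^2\dist(\theta^0,\partial\F)<c.
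\end{equation}
\begin{enumerate}
\item[(a)] Suppose that $\bar\theta$ is strictly curved, that $L$ is $C^2$ near $\F$, and that $\nabla L(\bar\theta)$ is not a multiple of $\nabla q(\bar\theta)$. For each neighborhood $U$ of $\bar\theta$ there is $c>0$ such that every such run converges to a point of $U\cap\partial\F$ that is not a KKT point.
\item[(b)] At any curved point, there are $z\in\Fo$ and $c>0$ such that, for $L(\theta)=\frac12\|\theta-z\|^2$, every such run has $\Delta_k\ge c$ for all $k$.
\end{enumerate}
\end{theorem}

For each $M$, condition \eqref{eq:layer} defines a nonempty open set of starting points. There is no conflict with \cite{wu}: in (a), for every $\epsilon>0$, the iterates eventually satisfy \eqref{eq:sosp}. Part (b) is needed because sets such as slices of the semidefinite cone may have flat directions at every regular point. Together, the two theorems answer our question.

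\begin{corollary}\label{cor:iff}
Suppose that $B$ is a positive multiple of $-\log f$ for a polynomial $f$, as it is for the standard barriers of linear, second-order cone, semidefinite and hyperbolic programming. The following are equivalent.
\begin{enumerate}
\item[(i)] $\F$ is a polytope.
\item[(ii)] CRNAS has $\Delta_k\to0$ for every convex $L$ satisfying Assumption~\ref{as:2}, every $\alpha$, every positive $M\ge2\beta$ and every $\theta^0\in\Fo$.
\item[(iii)] For every $z\in\Fo$ there are $\alpha$ and $M\ge0$ for which CRNAS, applied to $\frac12\|\theta-z\|^2$, converges to $z$ from almost every $\theta^0\in\Fo$.
\end{enumerate}
\end{corollary}

The failure can be avoided by letting $M$ depend on the starting point. Let $\theta^*$ be a minimizer and put
\[
V_0=5\nu+\ip{\nabla B(\theta^0)}{\theta^0-\theta^*}.
\]
Then $V_0=5\nu$ at the analytic center, and Lemma~\ref{lem:V} gives $4\nu\le V_0\le6\nu\diam(\F)/\dist(\theta^0,\partial\F)$ in general.

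\begin{theorem}\label{thm:large}
Let $\F$ and $B$ be arbitrary, and let $L$ be convex and satisfy Assumption~\ref{as:2}. There is a constant $C_\alpha$, depending only on $\alpha$, such that if $M\ge\max\{2\beta,\,C_\alpha\Delta_0\sqrt{V_0}\}$ and $0<\epsilon<\Delta_0$, then CRNAS has $\Delta_k\le\epsilon$ for all
\[
k>17\sqrt{M/\epsilon}\,\bigl(2V_0+72\nu\log(\Delta_0/\epsilon)\bigr)^{3/4}.
\]
\end{theorem}

So, for a fixed convex problem and $M\ge2\beta$, CRNAS succeeds whenever $M^2\dist(\theta^0,\partial\F)$ exceeds a constant. By Theorem~\ref{thm:trap}, it can fail when the same quantity is below another constant. The order $M^{-2}$ of this boundary layer is therefore sharp.

FOAS needs no such condition, and less smoothness.

\begin{assumption}\label{as:1}
$L$ is continuous on $\F$ and differentiable on $\Fo$, and there is $\beta\ge0$ such that $L(\theta+s)\le L(\theta)+\ip{\nabla L(\theta)}{s}+\frac\beta2\|s\|_\theta^2$ whenever $\theta\in\Fo$ and $\|s\|_\theta\le1-\alpha$.
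\end{assumption}

The inequality holds if $\nabla L$ is Lipschitz, and more generally if $tB-L$ is convex for some $t>0$.

\begin{theorem}\label{thm:foas}
Let $\F$ and $B$ be arbitrary, and let $L$ be convex and satisfy Assumption~\ref{as:1}. For any $\theta^0\in\Fo$, any positive $M\ge2\beta$ and $0<\epsilon<\Delta_0$, FOAS has $\Delta_k\le\epsilon$ for all
\[
k>\frac{4\Delta_0}{M(1-\alpha)^2}+\frac{3M\Gamma}{2\epsilon}\bigl(V_0+72\nu\log(\Delta_0/\epsilon)\bigr),\qquad \Gamma=\exp\Bigl(\frac{4\Delta_0}{\alpha(1-\alpha)M}\Bigr).
\]
\end{theorem}

For fixed $\alpha$ and $M\ge\Delta_0$, the factor $\Gamma$ is a constant, and FOAS attains the $O(\log k/k)$ rate of \cite{dmt} with one linear solve per iteration. For small $M$, an exponential dependence on $1/M$ is unavoidable (Proposition~\ref{prop:exp}).

\section{Case Study: The Unit Disk}\label{sec:disk}

Let $\F$ be the unit disk, a slice of the second-order cone, with $B=-\log(1-\|\theta\|^2)$ and $L(\theta)=\theta_1$. Theorem~\ref{thm:trap}(a) applies at every boundary point except $(\pm1,0)$. In particular, failing starting points occur arbitrarily close to the minimizer.

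Now take $\theta^0=(0,\sqrt{1-\delta})$ with $\delta$ small. Then $\Delta_0=1$ and $V_0=5\nu+2(1-\delta)/\delta$. Hence, for suitable constants $c$ and $C$, CRNAS stalls near $(0,1)$ if $M\le c\delta^{-1/2}$ and converges to $(-1,0)$ if $M\ge C\delta^{-1/2}$. FOAS converges to $(-1,0)$ for every $M>0$.

The following heuristic, which is not used in the proofs, explains the difference. Let $\delta_k=1-\|\theta^k\|^2$. A tangential step of local length $r$ travels a distance of order $r\sqrt{\delta_k}$ and multiplies $\delta_k$ by $1-r^2/2$. CRNAS takes $r\asymp\delta_k^{1/4}$, so $\delta_k\asymp k^{-2}$, and the distances $k^{-3/2}$ are summable. FOAS takes $r\asymp\delta_k^{1/2}$, so $\delta_k$ decays no faster than $1/k$, and the distances are not summable.

\section{Conclusion}\label{sec:conclusion}

On bounded sets defined by box and linear constraints, CRNAS solves smooth convex problems from every interior start, however degenerate the constraints are. On curved sets, passing the test \eqref{eq:sosp} is no evidence of optimality. There one should start well inside the feasible set and choose $M$ as in Theorem~\ref{thm:large}, or use FOAS, or add a barrier term as in \cite{helu,ds}.

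Two questions remain open here. We do not know whether Corollary~\ref{cor:iff} holds for all self-concordant barriers. We also do not know whether a linear objective can always replace the quadratic in it; Theorem~\ref{thm:trap}(a) gives this when there is a strictly curved point.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix}

Appendix~\ref{app:basic} collects the basic estimates. Appendices~\ref{app:poly} and \ref{app:trap} treat polytopes and curved boundaries, and Appendices~\ref{app:large} and \ref{app:foas} prove the two complexity bounds.

\subsection{Basic Estimates}\label{app:basic}

We use the following standard facts \cite[Sections 4.1 and 4.2]{nes}. Let $\theta\in\Fo$ and $r=\|s\|_\theta$.
\begin{enumerate}
\item[(B1)] If $r<1$, then $\theta+s\in\Fo$, $\|g\|_{\theta+s}^*\le\|g\|_\theta^*/(1-r)$ for all $g$, and
\[\|\nabla B(\theta+s)-\nabla B(\theta)-H(\theta)s\|_\theta^*\le r^2/(1-r).\]
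\item[(B2)] If $\theta+s\in\Fo$, then $\ip{\nabla B(\theta+s)-\nabla B(\theta)}{s}\ge r^2/(1+r)$ and
\[B(\theta+s)\ge B(\theta)+\ip{\nabla B(\theta)}{s}+r-\log(1+r).\]
\item[(B3)] $\ip{\nabla B(\theta)}{u-\theta}\le\nu$ for all $u\in\F$.
\end{enumerate}
For $u\in\F$ and $\theta\in\Fo$, define $V_u(\theta)=5\nu+\ip{\nabla B(\theta)}{\theta-u}$.

\begin{lemma}\label{lem:V}
We have $V_u(\theta)\ge\max\{4\nu,\,1+\|\theta-u\|_\theta\}$. If $\theta+t(\theta-u)\in\F$ with $t>0$, then $V_u(\theta)\le(5+1/t)\nu$. In particular, $\theta\pm h\in\F$ implies $\|h\|_\theta\le6\nu$.
\end{lemma}
\begin{proof}
The bounds $4\nu$ and $(5+1/t)\nu$ follow from (B3). Let $R=\|\theta-u\|_\theta$ and $y=(\theta+u)/2$. By (B2), and then (B3) at $y$,
\[
R-2\le\frac{R^2}{2+R}\le\ip{\nabla B(y)-\nabla B(\theta)}{u-\theta}\le2\nu+\ip{\nabla B(\theta)}{\theta-u}=V_u(\theta)-3\nu.
\]
Thus $1+R\le V_u(\theta)$. For the last claim, take $u=\theta-h$ and $t=1$.
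\end{proof}

Put $r_k=\|s^k\|_{\theta^k}$, and call step $k$ \emph{short} if $r_k<1-\alpha$. The optimality condition of either subproblem is
\begin{equation}\label{eq:opt}
w^k+\lambda_kH(\theta^k)s^k=0,\qquad\text{so that}\qquad\|w^k\|_{\theta^k}^*=\lambda_kr_k.
\end{equation}
For CRNAS, $w^k=\nabla L(\theta^k)+\nabla^2L(\theta^k)s^k$ and $\lambda_k\ge Mr_k/2$. For FOAS, $w^k=\nabla L(\theta^k)$ and $\lambda_k\ge M$. The bounds on $\lambda_k$ are equalities on short steps. Note that $s^k=0$ forces $\nabla L(\theta^k)=0$.

For the rest of this subsection, let $M\ge2\beta$ be positive and let the assumption for the method hold. By (B1), vectors of unit local norm belong to $\F-\F$. So Assumption~\ref{as:2} gives $\|\nabla L(\theta^{k+1})-w^k\|_{\theta^k}^*\le\beta r_k^2/2$ and, by integration, a second-order Taylor remainder of at most $\beta r_k^3/6$. Comparing $s^k$ with $0$ in the subproblem gives, as in \cite{wu},
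\begin{equation}\label{eq:dec}
L(\theta^k)-L(\theta^{k+1})\ge\tfrac M{12}r_k^3\ \ \text{(CRNAS)},\qquad L(\theta^k)-L(\theta^{k+1})\ge\tfrac M4r_k^2\ \ \text{(FOAS)}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $j=k+1$ for CRNAS and $j=k$ for FOAS. If $s^k\ne0$ and $u\in\F$, then
\[
V_u(\theta^{k+1})\le\Bigl(1+\frac{r_k^2}{\alpha}\Bigr)V_u(\theta^k)+2\sqrt\nu\,r_k-\frac{\ip{\nabla L(\theta^j)}{\theta^j-u}}{\lambda_k}.
\]
\end{lemma}
\begin{proof}
Let $e=\nabla B(\theta^{k+1})-\nabla B(\theta^k)-H(\theta^k)s^k$. By \eqref{eq:opt},
\[
V_u(\theta^{k+1})-V_u(\theta^k)=\ip{\nabla B(\theta^k)}{s^k}+\ip{e}{\theta^{k+1}-u}-\lambda_k^{-1}\ip{w^k}{\theta^{k+1}-u}.
\]
The first term is at most $\sqrt\nu\,r_k$. By (B1) and Lemma~\ref{lem:V}, the second is at most $r_k^2V_u(\theta^k)/\alpha$. For CRNAS, replacing $w^k$ by $\nabla L(\theta^{k+1})$ in the third term costs at most $\beta r_k^2/(2\lambda_k)\le r_k$. For FOAS, replacing $\theta^{k+1}$ by $\theta^k$ there costs $r_k^2\le r_k$.
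\end{proof}

The error factor in this lemma involves $r_k^2$. Inequality \eqref{eq:dec} makes these squares summable for FOAS, but for CRNAS it controls only the cubes.

\subsection{Convergence on Polytopes}\label{app:poly}

On a polytope we recover square summability from a gradient inequality. Its analytic case adapts the curve selection argument of Bochnak and {\L}ojasiewicz \cite{bl}.

\begin{lemma}\label{lem:loj}
Let $\F$ be a polytope and $\bar\theta\in\F$. For all $\theta\in\Fo$ close enough to $\bar\theta$, we have $2\theta-\bar\theta\in\F$ and
\[
6\nu\|\nabla L(\theta)\|_\theta^*\ge\begin{cases}L(\theta)-L(\bar\theta)&\text{if $L$ is convex},\\ |L(\theta)-L(\bar\theta)|^{4/3}&\text{if $L$ is analytic}.\end{cases}
\]
\end{lemma}
\begin{proof}
Write $\F=\{\theta:\sigma_i(\theta)\ge0\text{ for all }i\}$ with finitely many nonconstant affine $\sigma_i$. We have $\sigma_i(2\theta-\bar\theta)=2\sigma_i(\theta)-\sigma_i(\bar\theta)$. This is nonnegative on $\F$ if $\sigma_i(\bar\theta)=0$, and positive near $\bar\theta$ otherwise. Hence $2\theta-\bar\theta\in\F$, and $\|\theta-\bar\theta\|_\theta\le6\nu$ by Lemma~\ref{lem:V}. The convex case follows from $L(\theta)-L(\bar\theta)\le\ip{\nabla L(\theta)}{\theta-\bar\theta}$.

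For the analytic case, let $Q(\theta)=\sum_i\nabla\sigma_i\nabla\sigma_i^\top/\sigma_i(\theta)^2\succ0$ and $g=(\nabla L^\top Q^{-1}\nabla L)^{1/2}$. If $h^\top Q(\theta)h\le1$, then $\theta\pm h\in\F$. So Lemma~\ref{lem:V} gives $g(\theta)\le6\nu\|\nabla L(\theta)\|_\theta^*$. It suffices to show that $\bar\theta$ is not in the closure of
\[
Z=\{\theta\in\Fo: g(\theta)^6<(L(\theta)-L(\bar\theta))^8\}.
\]
Clearing denominators shows that $Z$ is semianalytic. If $\bar\theta$ were in its closure, the curve selection lemma \cite{loj} would give an arc $\theta(t)$, analytic at $t=0$, with $\theta(0)=\bar\theta$ and $\theta(t)\in Z$ for small $t>0$. Each $\sigma_i(\theta(t))$ is analytic and not identically zero, so its logarithmic derivative is $O(1/t)$. Thus $\dot\theta^\top Q\dot\theta=O(t^{-2})$. The function $\phi(t)=L(\theta(t))-L(\bar\theta)$ is nonzero for small $t>0$, so it vanishes at $0$ to a finite order $j\ge1$. But $|\phi'|=O(g/t)=O(|\phi|^{4/3}/t)$ then says $t^{j-1}=O(t^{4j/3-1})$, which is false.
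\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $L_\infty=\lim_kL(\theta^k)$ and $E_k=L(\theta^k)-L_\infty$. By \eqref{eq:dec}, $r_k\to0$. So for large $k$ the steps are short and $r_k\le1/4$, and \eqref{eq:opt} and (B1) give
\[
\|\nabla L(\theta^{k+1})\|_{\theta^{k+1}}^*\le\frac43\cdot\frac{M+\beta}2r_k^2\le Mr_k^2.
\]
Apply Lemma~\ref{lem:loj} at each accumulation point; at all of them $L=L_\infty$. By compactness, the resulting neighborhoods contain all but finitely many iterates. Hence $E_{k+1}^\omega\le6\nu Mr_k^2$ for large $k$, with $\omega=1$ in case (a) and $\omega=4/3$ in case (b). With \eqref{eq:dec}, this yields
\[
E_k-E_{k+1}\ge\kappa E_{k+1}^{1+a},\qquad a=\tfrac32\omega-1\in\{\tfrac12,1\},\qquad\kappa=\tfrac M{12}(6\nu M)^{-3/2}.
\]
Suppose that all $E_k$ are positive. If $E_{k+1}\ge E_k/2$, then $E_{k+1}^{-a}-E_k^{-a}\ge aE_k^{-1-a}(E_k-E_{k+1})\ge\kappa/8$. Otherwise the same difference is at least $(2^a-1)E_k^{-a}$, which exceeds $\kappa/8$ for large $k$. Therefore
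\begin{equation}\label{eq:rate}
\limsup_k k^{1/a}E_k\le(8/\kappa)^{1/a},
\end{equation}
and this is trivial if some $E_k$ is zero. In both cases $E_k=O(1/k)$. H\"older's inequality and \eqref{eq:dec} give
\[
\sum_{K\le k<2K}r_k^2\le K^{1/3}(12E_K/M)^{2/3}=O(K^{-1/3}).
\]
Summing over powers of two, we get $\sum_kr_k^2<\infty$.

We claim that
\begin{equation}\label{eq:liminf}
\liminf_k\ \ip{\nabla L(\theta^k)}{\theta^k-u}\le0\qquad\text{for every }u\in\F.
\end{equation}
If not, then $s^k\ne0$ for large $k$. Since $\lambda_k\to0$, Lemma~\ref{lem:step} gives $V_u(\theta^{k+1})\le(1+r_k^2/\alpha)V_u(\theta^k)-1$ for large $k$. The products $\Pi_k=\prod_{j<k}(1+r_j^2/\alpha)$ are bounded. So $V_u(\theta^k)/\Pi_k$ eventually decreases by a fixed amount at each step, contradicting $V_u>0$.

In case (a), convexity and \eqref{eq:liminf} with $u=\theta^*$ give $L_\infty=L^*$, and \eqref{eq:rate} is the stated upper bound. If $L$ is linear and nonconstant, (B1) gives $0<\|\nabla L\|_{\theta^k}^*\le\Delta_k$. On short steps $Mr_k^2/2=\|\nabla L\|_{\theta^k}^*$, so
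\[
\Delta_k-\Delta_{k+1}=r_k\|\nabla L\|_{\theta^k}^*\le\sqrt{2/M}\,\Delta_k^{3/2}.
\]
Hence $\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}\le(2M)^{-1/2}+o(1)$, which gives the lower bound.

In case (b), \eqref{eq:liminf} says that $\bar\theta$ is a KKT point. Let $\bar\theta\pm h\in\F$. For large $k$, the points $\theta^k\pm h/2=\frac12(2\theta^k-\bar\theta)+\frac12(\bar\theta\pm h)$ lie in $\F$, so $\|h\|_{\theta^k}\le12\nu$. On short steps, the second-order condition of the subproblem gives $\nabla^2L(\theta^k)+Mr_kH(\theta^k)\succeq0$. Thus $h^\top\nabla^2L(\theta^k)h\ge-144\nu^2Mr_k$, and the right side tends to $0$.
\end{proof}

\subsection{Stalling at a Curved Boundary}\label{app:trap}

Here $M\ge0$ is arbitrary, and we use only \eqref{eq:opt}. Translate, rotate and rescale $q$ so that $\bar\theta=0$ and $\nabla q(0)=e_n$; the rescaling only adds a constant to $B$. Choose $e_1$ to be an eigenvector, with nonzero eigenvalue, of the upper left $(n-1)\times(n-1)$ block of $\nabla^2q(0)$. Define
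\[
\ell=\frac{\partial_1q}{\partial_nq},\qquad\Psi=\log\frac{\partial_nq}{q}.
\]
The function $\ell$ tracks the direction of the normal, and $\Psi$ tracks closeness to the boundary. Fix a small closed ball $U_0$ about $0$ on which $\frac12\le\partial_nq\le2$ and $|\ell|\le1$.

\begin{lemma}\label{lem:local}
There is $C_0$ such that the following hold whenever $\theta,\theta+s\in U_0\cap\Fo$, $r=\|s\|_\theta<1$ and $\delta=q(\theta)$.
\begin{enumerate}
\item[(i)] $\|h\|_\theta\le C_0\|h\|/\sqrt\delta$ for all $h\perp\nabla q(\theta)$.
\item[(ii)] $q(\theta+s)\le C_0\delta$.
\item[(iii)] $|\ell(\theta+s)-\ell(\theta)|\le C_0(r\sqrt\delta+\|s\|^2)$.
\item[(iv)] $\Psi(\theta+s)-\Psi(\theta)\ge r^2/(4m)-C_0\delta\|H(\theta)s\|-C_0\|s\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $H=m(\nabla q\nabla q^\top/q^2-\nabla^2q/q)$. Part (ii) follows from $B(\theta+s)\ge B(\theta)-\sqrt\nu$, which holds by convexity.

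In the interior, $\ell=\partial_1B/\partial_nB$. So $\ip{\nabla\ell(\theta)}{s}=h^\top H(\theta)s/\partial_nB(\theta)$, where $h=e_1-\ell(\theta)e_n$ is orthogonal to $\nabla q(\theta)$. As $|\partial_nB(\theta)|\ge m/(2\delta)$, part (i) shows that this is $O(r\sqrt\delta)$. Since $\ell$ is $C^2$ on $U_0$, (iii) follows.

Similarly, $\Psi=\log(-\partial_nB/m)$ gives $|\ip{\nabla\Psi(\theta)}{s}|\le2\delta\|H(\theta)s\|/m$. To bound the first-order Taylor remainder, write $\Psi=\log\partial_nq+B/m$. The first summand is $C^2$ on $U_0$ and has remainder $O(\|s\|^2)$. By (B2), the second has remainder at least $(r-\log(1+r))/m\ge r^2/(4m)$.
\end{proof}

Put $\delta_k=q(\theta^k)$, $\mu_k=\sqrt{\delta_k}+\sqrt M\,\delta_k^{1/4}$ and $S_k=\sum_{j<k}r_j^2$. Near $0$ we have $q(\theta)=O(\dist(\theta,\partial\F))$. So \eqref{eq:layer} makes both $\|\theta^0\|$ and $\mu_0$ as small as we wish when $c$ is small, uniformly in $M$.

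\begin{lemma}\label{lem:sum}
Given $\gamma,G>0$, there is $C_1$, independent of $M$, $\theta^0$ and $K$, with the following property. Suppose that $\theta^0,\dots,\theta^K\in U_0$, that $\sum_{k<K}\|s^k\|^2\le1$, and that $\mu_0\le1/C_1$. Suppose also that, for each $k<K$, $\|w^k\|\le G$ and the projection of $w^k$ on $\nabla q(\theta^k)^\perp$ has norm at least $\gamma$. Then
\[
\delta_K\le C_1\delta_0\qquad\text{and}\qquad\sum_{k\le K}r_k\sqrt{\delta_k}\le C_1\mu_0.
\]
\end{lemma}
\begin{proof}
Constants $C$ below depend only on $\gamma$, $G$, $\alpha$, $m$ and $C_0$. Let $k<K$. Lemma~\ref{lem:local}(i) gives $\|w^k\|_{\theta^k}^*\ge\gamma\sqrt{\delta_k}/C_0$. Hence, by \eqref{eq:opt},
\[
\delta_k\|H(\theta^k)s^k\|=\delta_kr_k\|w^k\|/\|w^k\|_{\theta^k}^*\le Cr_k\sqrt{\delta_k}.
\]
Either $r_k=1-\alpha$, or $Mr_k^2/2=\|w^k\|_{\theta^k}^*$ and so $\delta_k^{1/4}\le C\sqrt M\,r_k$. In both cases
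\begin{equation}\label{eq:long}
\sqrt{\delta_k}\le Cr_k\mu_k.
\end{equation}
Lemma~\ref{lem:local}(iv) now gives
\begin{equation}\label{eq:psi}
\Psi(\theta^{k+1})-\Psi(\theta^k)\ge r_k^2\Bigl(\frac1{4m}-C\mu_k\Bigr)-C_0\|s^k\|^2.
\end{equation}
With $\Lambda=4e^{C_0}$, we show by induction that
\begin{equation}\label{eq:decay}
\delta_k\le\Lambda\delta_0e^{-S_k/(8m)}\qquad(0\le k\le K).
\end{equation}
If this holds for all $j<k$, then $\mu_j\le\sqrt\Lambda\,\mu_0e^{-S_j/(32m)}$ for those $j$. For small $\mu_0$, the bracket in \eqref{eq:psi} is then at least $1/(8m)$ at each of these steps. Summing gives $\Psi(\theta^k)-\Psi(\theta^0)\ge S_k/(8m)-C_0$. As $\frac12\le\partial_nq\le2$, this implies \eqref{eq:decay} for $k$.

Finally, by \eqref{eq:long} and \eqref{eq:decay},
\[
\sum_{k\le K}r_k\sqrt{\delta_k}\le\sqrt{\Lambda\delta_0}+C\mu_0\sum_{k<K}(S_{k+1}-S_k)e^{-S_k/(32m)}.
\]
Since $S_{k+1}-S_k\le1$, the last sum is at most $\int_0^\infty e^{-(t-1)/(32m)}\,dt$.
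\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}(a)]
By strict curvature, $T\nabla q\nabla q^\top-\nabla^2q$ is positive definite at $0$ for some large $T$. This matrix is a lower bound for $qH/m$ wherever $0<q\le1/T$. So, for interior $\theta$ near $0$,
\begin{equation}\label{eq:thin}
\|s\|\le C\sqrt{q(\theta)}\,\|s\|_\theta\qquad\text{for all }s.
\end{equation}
In particular, $\nabla L(\theta)+\nabla^2L(\theta)s\to\nabla L(0)$ as $\theta\to0$, uniformly over $\|s\|_\theta<1$. We can therefore choose $\gamma$, $G$ and $\rho\le1$ so that the closed ball of radius $\rho$ about $0$ lies in $U\cap U_0$, the conditions on $w^k$ in Lemma~\ref{lem:sum} hold whenever $\theta^k$ is in this ball, and $\nabla L$ is nowhere a multiple of $\nabla q$ on it.

Let $\|\theta^0\|\le\rho/2$ and let $\mu_0$ be small. If $\sum_{k<K}\|s^k\|\le\rho/2$, then Lemma~\ref{lem:sum} applies, and \eqref{eq:thin} gives $\sum_{k\le K}\|s^k\|\le CC_1\mu_0\le\rho/2$. By induction the whole path has length at most $\rho/2$, so it converges within the ball.

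By \eqref{eq:long}, $\delta_k\le C\mu_kr_k\sqrt{\delta_k}\to0$, so the limit lies on the boundary. There $\nabla L$ is not a multiple of $\nabla q$, so the limit is not a KKT point. By \eqref{eq:thin}, the iterates nevertheless satisfy \eqref{eq:sosp} for all large $k$.
\end{proof}

Without strict curvature the iterates may move along flat directions. We show instead that the normal cannot turn.

\begin{proof}[Proof of Theorem~\ref{thm:trap}(b)]
By the choice of coordinates, $q(\theta)=\theta_n+O(\|\theta\|^2)$ and $\ell(\theta)=a_1\theta_1+a_n\theta_n+O(\|\theta\|^2)$ with $a_1\neq0$. Hence, on $U_0$,
\begin{equation}\label{eq:first}
|\ell(\theta)|\le C\|\theta\|,\qquad|\theta_1|\le C\bigl(|\ell(\theta)|+|q(\theta)|+\|\theta\|^2\bigr).
\end{equation}
Let $\rho>0$ be small; constants $C$ do not depend on it. Put $z=\rho(e_1+e_n)$, which is interior because $q(z)=\rho+O(\rho^2)$. For $L=\frac12\|\theta-z\|^2$ we have $w^k=\theta^{k+1}-z$, so \eqref{eq:opt} gives
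\[
\|\theta^k-z\|^2-\|\theta^{k+1}-z\|^2=\|s^k\|^2+2\lambda_kr_k^2\ge\|s^k\|^2.
\]
Let $\|\theta^0\|\le\rho^2$. Then $\sum_k\|s^k\|^2\le4\rho^2$, and for all $k$ we have $\|\theta^k-z\|\le2\rho$ and $\|\theta^k\|\le4\rho$. In particular, all iterates lie in $U_0$.

We show by induction that $|\theta_1^k|\le\rho/2$ for all $k$. This is true for $k=0$; suppose that it holds for $k\le K$. For $k<K$, the vector $h=e_1-\ell(\theta^k)e_n$ is orthogonal to $\nabla q(\theta^k)$, has norm at most $2$, and satisfies
\[
\ip{w^k}{h}\le\theta_1^{k+1}-\rho+C\rho^2\le-\rho/4.
\]
So, for small $\mu_0$, Lemma~\ref{lem:sum} applies with $\gamma=\rho/8$ and $G=2\rho$. By Lemma~\ref{lem:local}(ii) and (iii),
\[
q(\theta^{K+1})\le C_0C_1\delta_0,\qquad|\ell(\theta^{K+1})|\le|\ell(\theta^0)|+C_0(C_1\mu_0+4\rho^2).
\]
Then \eqref{eq:first} gives $|\theta_1^{K+1}|\le C\rho^2+CC_1\mu_0$. First fix $\rho$ with $C\rho^2\le\rho/4$. This determines $C_1$, and we then take $c$ so small that $CC_1\mu_0\le\rho/4$. Neither choice depends on $K$ or $M$, so the induction closes. It follows that $\Delta_k\ge\frac12(\theta_1^k-\rho)^2\ge\rho^2/8$ for all $k$.
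\end{proof}

The cubic term entered only through \eqref{eq:long}. With a regularizer $\frac Mp\|s\|_\theta^p$, the same inequality holds for $\mu_k=\sqrt{\delta_k}+M^{1/(p-1)}\delta_k^{(p-2)/(2p-2)}$. So the same proofs give stalling for every exponent $p>2$.

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Theorem~\ref{thm:poly} shows that (i) implies (ii), and (ii) clearly implies (iii). By Theorem~\ref{thm:trap}(b), (iii) implies that there is no curved point. We deduce (i) from this, and may assume $n\ge2$.

Since $f$ vanishes on $\partial\F$, the set $\Fo$ is a connected component of $\{f\ne0\}$ and so is semialgebraic. Let $f_1,\dots,f_N$ be the distinct irreducible real factors of $f$. Let $\Sigma$ be the set of points where two of them vanish, or where one vanishes together with its gradient. Two coprime polynomials have a common zero set of dimension at most $n-2$, so $\dim\Sigma\le n-2$. Hence $\partial\F\setminus\Sigma$ is dense in $\partial\F$. Being semialgebraic, it has finitely many connected components \cite[Chapter 2]{bcr}.

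Each $\bar\theta\in\partial\F\setminus\Sigma$ is regular. Indeed, $f=f_i^j\tilde f$ with $f_i(\bar\theta)=0$, $\nabla f_i(\bar\theta)\neq0$ and $\tilde f(\bar\theta)\ne0$. So $|f|=|q|^j$ for the locally analytic function $q=\pm f_i|\tilde f|^{1/j}$. Near $\bar\theta$, each side of $\{q=0\}$ either lies in $\Fo$ or misses it. Exactly one side lies in $\Fo$, because $\bar\theta\in\partial\F$, and we choose the sign of $q$ accordingly.

As no point is curved, the unit normal has zero derivative along $\partial\F\setminus\Sigma$. Each component therefore lies in a supporting hyperplane of $\F$. By density, finitely many supporting hyperplanes cover $\partial\F$. The intersection of the corresponding open halfspaces is connected, contains $\Fo$ and misses $\partial\F$, so it equals $\Fo$. Thus $\F$ is a polytope.
\end{proof}

\subsection{Complexity of CRNAS on General Convex Sets}\label{app:large}

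Now let $L$ be convex, let $M\ge2\beta$ be positive, and write $V_k=V_{\theta^*}(\theta^k)$. Fix $N$ with $\Delta_N>\epsilon$. Our aim is to bound $N$, and we only consider steps $k<N$, all of which are nonzero. Let $p=3$ for CRNAS and $p=2$ for FOAS, and put
\[
P_k=\Delta_{k+1}r_k^{2-p}/M,\qquad d_k=\log(\Delta_k/\Delta_{k+1}).
\]

\begin{lemma}\label{lem:short}
On a short step of either method, $V_{k+1}\le(1+r_k^2/\alpha)V_k+72\nu d_k-\frac23P_k$.
\end{lemma}
\begin{proof}
By convexity, the term subtracted in Lemma~\ref{lem:step} is at least $\Delta_{k+1}/\lambda_k\ge P_k$. So it suffices to show $2\sqrt\nu\,r_k\le P_k/3+72\nu d_k$. This is clear if $d_k\ge\log2$. Otherwise, \eqref{eq:dec} gives
\[
r_k^2/P_k=Mr_k^p/\Delta_{k+1}\le12(e^{d_k}-1)\le24d_k,
\]
and we use $2\sqrt\nu\,r_k\le P_k/3+3\nu r_k^2/P_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Set
\[
I=\int_0^1\bigl(2+27\log(1/y)\bigr)^{4/3}dy,\qquad C_\alpha=(33I)^{3/2}\alpha^{-2}+12(1-\alpha)^{-3}.
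\]
By \eqref{eq:dec}, $r_k^3\le12\Delta_0/M<(1-\alpha)^3$, so all steps are short. Let $y_k=(\Delta_k/\Delta_0)^{2/3}$ and $\xi=33\alpha^{-4/3}(\Delta_0/M)^{2/3}$. The hypothesis on $M$ gives $\xi IV_0^{1/3}\le1$. We first show
\begin{equation}\label{eq:err}
r_k^2V_k/\alpha\le P_k/3+\xi V_k^{4/3}(y_k-y_{k+1}).
\end{equation}
We may assume $r_k^2V_k/\alpha>P_k/3$, and it suffices to prove
\[
r_k^2\le33(V_k/\alpha)^{1/3}M^{-2/3}\bigl(\Delta_k^{2/3}-\Delta_{k+1}^{2/3}\bigr).
\]
If $\Delta_{k+1}<\Delta_k/2$, this follows from $r_k^2\le(12\Delta_k/M)^{2/3}$ and $12^{2/3}/(1-2^{-2/3})<33$. If $\Delta_{k+1}\ge\Delta_k/2$, our assumption gives $r_k^3>\alpha\Delta_k/(6MV_k)$, and so
\[
r_k^2=\frac{r_k^3}{r_k}\le\frac{12(\Delta_k-\Delta_{k+1})}{M}\Bigl(\frac{6MV_k}{\alpha\Delta_k}\Bigr)^{1/3}.
\]
By concavity, $(\Delta_k-\Delta_{k+1})\Delta_k^{-1/3}\le\frac32(\Delta_k^{2/3}-\Delta_{k+1}^{2/3})$. As $18\cdot6^{1/3}<33$, this proves \eqref{eq:err}.

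Insert \eqref{eq:err} in Lemma~\ref{lem:short} and sum. For $k\le N$, we obtain
\begin{equation}\label{eq:total}
V_k+\frac13\sum_{j<k}P_j\le V_0+72\nu\log\frac{\Delta_0}{\Delta_k}+\xi\sum_{j<k}V_j^{4/3}(y_j-y_{j+1}).
\end{equation}
We claim that the last term is at most $V_0$. Suppose that this is true for all smaller indices. Since $\nu\le V_0/4$, we then have $V_j\le V_0(2+27\log(1/y_j))$ for $j<k$. This bound is a decreasing function of $y_j$, so the last term of \eqref{eq:total} is at most $\xi V_0^{4/3}I\le V_0$. The claim follows by induction. Consequently
\[
\sum_{k<N}P_k\le3W,\qquad W=2V_0+72\nu\log(\Delta_0/\epsilon).
\]

For $t=2^i\epsilon$ with $i\ge0$, let $J_t$ be the set of $k<N$ with $t<\Delta_{k+1}\le\Delta_k\le2t$. Then $\sum_{J_t}r_k^{-1}\le3MW/t$, and $\sum_{J_t}r_k^3\le12t/M$ by \eqref{eq:dec}. H\"older's inequality gives
\[
|J_t|\le(3MW/t)^{3/4}(12t/M)^{1/4}=\sqrt{18}\,W^{3/4}\sqrt{M/t}.
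\]
These bounds sum to less than $15W^{3/4}\sqrt{M/\epsilon}$. Each remaining step passes to a lower interval $(t,2t]$, so there are at most $\log_2(\Delta_0/\epsilon)\le2\sqrt{M/\epsilon}$ of them. Hence $N\le17W^{3/4}\sqrt{M/\epsilon}$.
\end{proof}

\subsection{Complexity of the First-Order Version}\label{app:foas}

\begin{proof}[Proof of Theorem~\ref{thm:foas}]
Keep the notation of Appendix~\ref{app:large} and let $a=1/\alpha+1/(1-\alpha)$. By \eqref{eq:dec}, $\sum_kr_k^2\le4\Delta_0/M$. So at most $4\Delta_0/(M(1-\alpha)^2)$ steps are not short, and the products $\Pi_k=\prod_{j<k}(1+ar_j^2)$ lie in $[1,\Gamma]$.

On a step that is not short, $2\sqrt\nu\,r_k\le r_k^2V_k/(1-\alpha)$, so Lemma~\ref{lem:step} and convexity give $V_{k+1}\le(1+ar_k^2)V_k$. On a short step, Lemma~\ref{lem:short} gives
\[
V_{k+1}\le(1+ar_k^2)V_k+72\nu d_k-\frac{2\epsilon}{3M}.
\]
Divide these inequalities by $\Pi_{k+1}$ and sum. If $N'$ of the first $N$ steps are short, then
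\[
0<\frac{V_N}{\Pi_N}\le V_0+72\nu\log\frac{\Delta_0}\epsilon-\frac{2\epsilon N'}{3M\Gamma}.
\]
This bounds $N'$, and adding the number of other steps gives the theorem.
\end{proof}

\begin{proposition}\label{prop:exp}
Under the hypotheses of Theorem~\ref{thm:trap}(a), there is $c>0$ such that, if $\|\theta^0-\bar\theta\|<c$ and $0<M<c$, then FOAS stays in $U$ for at least $e^{c/M}$ iterations.
\end{proposition}
\begin{proof}
Choose $\rho$ as in the proof of Theorem~\ref{thm:trap}(a), and let $\|\theta^0\|\le\rho/2$. Let $K$ be the last index with $\sum_{k<K}\|s^k\|\le\rho/2$; if there is no last one, we are done. For FOAS, $r_k=\min\{1-\alpha,\|w^k\|_{\theta^k}^*/M\}$. So \eqref{eq:long} and \eqref{eq:psi} hold with $\mu_k=\sqrt{\delta_k}+M$. For small $\delta_0$ and $M$, the induction in Lemma~\ref{lem:sum}, now with $\mu_j\le\sqrt\Lambda\,\mu_0$, again gives \eqref{eq:decay}. With \eqref{eq:thin}, this yields
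\[
\frac\rho2<\sum_{k\le K}\|s^k\|\le C\sqrt{\delta_K}+C\sum_{k<K}r_k^2\bigl(\sqrt{\delta_k}+M\bigr)\le C\bigl(\sqrt{\delta_0}+MS_K\bigr).
\]
For small $\delta_0$, it follows that $S_K\ge2c'/M$ for a constant $c'>0$. For small $M$, the steps $k<K$ with $S_k\ge c'/M$ thus contribute at least $c'/M-1\ge1$ to $S_K$. By \eqref{eq:thin} and \eqref{eq:decay}, each of them has $r_k^2\le C\delta_k/M^2\le CM^{-2}e^{-c'/(8mM)}$. Hence $K\ge M^2e^{c'/(8mM)}/C$, which exceeds $e^{c/M}$ when $c$ is small and $M<c$.
\end{proof}

\end{document}
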